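# A common firing order for small seeds in quorum percolation with a $k^{-2}$ tail

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quorum percolation model of Eckmann, Moses, Stetter, Tlusty and Zbinden, a burst grows exponentially because the in-degree distribution has a $k^{-2}$ tail. We ask whether bursts started from different seeds on the same network recruit the individual neurons in the same order. We take a fixed quorum $m\ge2$, uniformly chosen inputs, and an in-degree law $p_k=Bk^{-2}+O(k^{-2-\eta})$ with $B>m-1$, cut off no lower than $1/f$. With high probability there is one ordering of the $N$ neurons that is followed by every burst from every seed of at most $fN$ neurons, even a seed chosen with knowledge of the wiring. Away from saturation, the fired set differs from an initial segment of this ordering by $O(N/\log(1/f))$ neurons. We also find the sharp asymptotic disagreement between two bursts. In particular, take two disjoint seeds of equal size, chosen independently of the wiring, with size and cutoff large enough. After $t\to\infty$ steps of exponential growth, a fraction $(1+o(1))/((m-1)t)$ of one burst is missing from the other. This rate determines the quorum, which the mean-field growth curve does not.

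## I. Introduction

Bursts in neuronal cultures begin with a small and reproducible group of neurons, the Leaders [1, 2]. More than this group is reproducible. The rank order of the electrodes is similar in spontaneous and evoked bursts, whatever the site of stimulation [3], although it still carries information about that site [4]. Recruitment orders have also been studied in simulations of heterogeneous spiking networks [5].

Eckmann, Moses, Stetter, Tlusty and Zbinden [6] explained Leaders by quorum percolation, in which a neuron fires once $m$ of its inputs have fired. Neurons of high in-degree tend to fire first, and a $k^{-2}$ tail produces the observed exponential growth (see also [7]). Their description gives a firing probability for each in-degree class. It leaves open which members of a class fire early, and whether they are the same members in the next burst.

We are not aware of earlier work on this question for the model. Rigorous results on random graphs concern the size and duration of a single burst [8, 9, 10]. The idea of comparing two runs on one network is that of Derrida and Pomeau [11]. The closest theorems concern *endogeny* on trees, the property that the root forgets a random boundary condition [12]. Endogeny holds in several marginal cases [13, 14, 15], and a decay inversely proportional to the depth occurs for random AND/OR trees [16]. These results take independent boundary values on a tree. As noted in [14], they say nothing about arbitrary boundary conditions.

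In this paper we work on the finite graph and treat all small seeds at once, assuming $m\ge2$ and a tail amplitude $B>m-1$. We show that, away from saturation, all bursts follow one order up to a vanishing fraction of the neurons (Theorem 1). We bound the disagreement of two bursts with an explicit constant (Theorem 2). We then show that suitable seeds chosen without looking at the wiring attain this bound (Theorem 3).

The mechanism uses both the tail and the quorum. Because of the tail, the union of two fired sets, taken as a new seed, would grow at the same rate as either set. Because of the quorum, some neurons are ignited by the union but by neither set alone. The union of the two bursts therefore grows more slowly than the bursts themselves, until one is nearly contained in the other.

## II. Methods

### A. Quorum percolation with a $k^{-2}$ tail

Fix $m\ge2$ and a probability distribution with

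$$p_k=Bk^{-2}+O(k^{-2-\eta}),\qquad 0<\eta<1,\qquad \lambda:=\frac{B}{m-1}>1. \tag{1}$$

The bulk is arbitrary and may be Gaussian, as in [6]. Let $k_{\max}\le N$. Each neuron $v\in[N]=\{1,\dots,N\}$ independently draws an in-degree $K_v$ from $(p_k)$ conditioned on $k\le k_{\max}$. Its inputs form a uniform $K_v$-element set $I_v\subset[N]$. We allow $v\in I_v$, since such a link never helps $v$ to fire.

Write $F(X)=\{v:|I_v\cap X|\ge m\}$. The burst from a seed $S$ is

$$A_t=\emptyset\quad(t<0),\qquad A_t=S\cup F(A_{t-1})\quad(t\ge0). \tag{2}$$

The burst from a second seed $S'$ on the same graph is denoted $A'_t$.

### B. Collectivity for one and for two sets

Put

$$\pi_j(x)=\sum_kp_k\binom kj x^j(1-x)^{k-j},\qquad \Psi(x)=\sum_{j\ge m}\pi_j(x).$$

Thus $\Psi$ is the collectivity function of [6].

**Lemma 1.** *For fixed $j\ge2$,*

$$\pi_j(x)=\frac{Bx}{j(j-1)}\bigl(1+O(x^\eta)\bigr),\qquad \Psi'(x)=\frac{m\pi_m(x)}x=\lambda+O(x^\eta). \tag{3}$$

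*Let $\Phi_\infty\in(0,1]$ be the least positive fixed point of $\Psi$. There is a $C^1$ bijection $G:[0,\Phi_\infty)\to[0,\infty)$ with $G\circ\Psi=\lambda G$, $G'>0$ and $G'(x)=1+O(x^\eta)$ near $0$.*

*Proof.* Write $p_k=B/(k(k-1))+O(k^{-2-\eta})$. The first term contributes

$$\frac{Bx^j}{j(j-1)}\sum_{k\ge j}\binom{k-2}{j-2}(1-x)^{k-j}=\frac{Bx}{j(j-1)}$$

to $\pi_j$. The second contributes $O\bigl(x^j\sum_{k\ge j} k^{j-2-\eta}(1-x)^{k-j}\bigr)=O(x^{1+\eta})$. Differentiating the binomial tail gives $\Psi'=m\pi_m/x$.

For $G$ we use the classical Koenigs construction $G=\lim_r\lambda^r\Psi^{-r}$, where $\Psi^{-r}$ is the iterated inverse. On compact subsets of $[0,\Phi_\infty)$ these iterates tend to $0$ geometrically. Hence the derivatives $\prod_{i=1}^r\lambda/\Psi'(\Psi^{-i}(x))$ converge uniformly to a positive limit, which is $1+O(x^\eta)$. The functional equation follows from the definition and shows that $G$ is onto. ∎

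The law $p_k=(m-1)/(k(k-1))$, $k\ge m$, has $\Psi(x)=x$, an identity found in [17]. By stochastic domination, the law $p_k=B/(k(k-1))$, $k>B$, with integer $B\ge m$ has $\Phi_\infty=1$.

Fix $0<\phi<\Phi_\infty$ and define $\phi'$ by $G(\phi')=4G(\phi)$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $m$, $(p_k)$ and $\phi$.

For two sets $P,Q$ put

$$x=\frac{|P\cup Q|}N,\qquad \alpha=\frac{|P\setminus Q|}{|P\cup Q|},\qquad\beta=\frac{|Q\setminus P|}{|P\cup Q|}.$$

Consider a *test neuron*, whose in-degree has law $(p_k)$ and whose inputs are drawn with replacement. It reaches its quorum in $P\cup Q$, but neither in $P$ nor in $Q$, with probability

$$R=\sum_{j=m}^{2m-2}\pi_j(x)\rho_j(\alpha,\beta).$$

Here $\rho_j$ is the probability that $j$ uniform draws from $P\cup Q$ hit each of $P\setminus Q$ and $Q\setminus P$ at least $j-m+1$ times. We have

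$$2\alpha\beta\le\rho_m=m(m-1)\int_0^\alpha\!\!\int_0^\beta(1-u-v)^{m-2}\,dv\,du,$$

and $\rho_j=O(\alpha^2\beta^2)$ for $j>m$. For $x\le\phi'$ it follows that

$$R\asymp x\alpha\beta,\qquad R=Bx\alpha\beta\,\bigl(1+O(x^\eta+\alpha+\beta)\bigr). \tag{4}$$

For $m=1$ the term $R$ would vanish.

### C. Validity of the mean-field equations for two bursts

The test neuron cannot be applied directly to the pair $(A_s,A'_t)$. The outputs of a neuron are used when it fires in one burst, before we know when it fires in the other. We therefore use a slightly enlarged pair, for which this difficulty does not arise. The proof adapts the standard exposure of one vertex at a time, as in [9].

**Lemma 2.** *Fix a family $\mathcal S$ of seeds, a set $V\subset[N]$, and*

$$H\ge\log|\mathcal S|+\log(eN)+N/k_{\max}.$$

*With probability at least $1-e^{-H}$, for all $S,S'\in\mathcal S$ and all integers $s,t$, the sets $P=A_s$ and $Q=A_{s-1}\cup A'_t$ satisfy*

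$$|V\cap F(Q)|=|V|\,\Psi(|Q|/N)+O\bigl(\sqrt{H|Q|}+H\bigr), \tag{5}$$

$$|V\cap(F(P)\cup F(Q))|=|V|\,(\Psi(x)-R)+O\bigl(\sqrt{H|P\cup Q|}+H\bigr). \tag{6}$$

*Proof.* Let $\mathsf M$ be the matrix whose row $v$ is the indicator of $I_v$. Its law is invariant under permutations of the columns, and the columns indexed by $X$ determine $F(X)$. Fix $S,S',s,t$. We copy the columns one at a time into the empty slots of a new matrix $\mathsf M^*$, choosing each slot before reading the column.

1. Copy the columns of $A_0,\dots,A_{s-1}$, each once, into the leftmost empty slots. The set $A_s$ is now known.
2. For $r=0,\dots,t$, copy the columns of $A'_r$ not yet copied. Use the leftmost empty slot for a member of $A_s$, and the rightmost otherwise.
3. Copy the remaining columns of $A_s$, and then all other columns, into the leftmost empty slots.

Ties are broken by index. The procedure can be replayed from $\mathsf M^*$, so $\mathsf M\mapsto\mathsf M^*$ is a bijection. It sends each matrix to one of equal probability. Hence $\mathsf M^*$ has the law of $\mathsf M$.

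For some $j\le i\le N-l$, the set $P$ occupies the first $i$ slots, and $Q$ occupies the first $j$ and the last $l$. For a fixed triple $(i,j,l)$, the two row counts of $\mathsf M^*$ corresponding to (5) and (6) are binomial.

To find their means we use the following bound [18, Theorem 4]. For an urn with $N$ balls of four colours, the colour sequences of $k$ draws with and without replacement are within total variation distance $8k/N$. The mean in-degree is $O(\log(eN))$, and the cutoff changes the degree law by $O(1/k_{\max})$. So the binomial means are within $O(H)$ of the main terms in (5) and (6).

Since $\Psi(x)\le Cx$, Bernstein's inequality gives each estimate with failure probability at most $2e^{-10H}$. Bursts are stationary after $N$ steps, so for $N\ge2$ there are at most $|\mathcal S|^2(N+3)^5\le e^{7H}$ relevant choices of $(S,S',s,t,i,j,l)$. A union bound finishes the proof. ∎

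Call a pair of seeds **$h$-regular** if $|S|,|S'|\le h$ and (5), (6) hold with $V=[N]$ and $H=3h$, for all $s,t$ and for both orders of the seeds.

### D. A scale on which growth is exponential throughout

Define the *mass* of a set by $\|X\|=NG(|X|/N)$. For sets of size at most $\phi'N$, differences of masses are comparable to differences of sizes.

Let the seeds be $h$-regular with $h/N$ small, let $P,Q$ be as in Lemma 2, and put $U=P\cup Q$. Applying $G$ to (5) and (6) gives, for $|Q|\le\phi'N$ and $|U|\le\phi'N$ respectively,

$$\|F(Q)\|=\lambda\|Q\|+O\bigl(\sqrt{h\|Q\|}+h\bigr), \tag{7}$$

$$\|F(P)\cup F(Q)\|=\lambda\|U\|-\lambda g\,\frac{(\|U\|-\|P\|)(\|U\|-\|Q\|)}{\|U\|}+O\bigl(\sqrt{h\|U\|}+h\bigr). \tag{8}$$

Here $g\asymp1$ and $g=m-1+O(x^\eta+\alpha+\beta)$. Indeed, the mean value theorem gives

$$g=\frac{G'(\xi_0)}{G'(\xi_1)G'(\xi_2)}\cdot\frac{G(x)}x\cdot\frac R{\lambda x\alpha\beta}$$

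with $\xi_0\le\Psi(x)$ and $\xi_1,\xi_2\le x$, and (4) applies. If $\alpha\beta=0$ we take $g=m-1$.

Adding the seeds to the sets on the left changes only the error terms. Note also that $Q$ in (7) can be any union $A_s\cup A'_t$, or either set alone.

## III. Results

### A. All small seeds recruit the neurons in one order

**Theorem 1.** *Assume (1). Let $a=fN$ be an integer in $[1,N]$, suppose $k_{\max}\ge1/f$, and put*

$$h=a\log(e/f),\qquad \ell(n)=\log_\lambda(n/h).$$

*With probability at least $1-e^{-h}$ there is an enumeration $v_1,\dots,v_N$ of the neurons with the following property. For every seed of size at most $a$ and every time $t$ with $h<n:=|A_t|\le\phi N$,*

$$\bigl|A_t\,\triangle\,\{v_1,\dots,v_n\}\bigr|\le\frac{Cn}{\ell(n)}.$$

Since $h\ge\log(eN)$, the probability is at least $1-1/N$. As $f\to0$ the error is $O(N/\log(1/f))$ for all $n\le\phi N$: for $n\le\sqrt f\,N$ use the trivial bound $2n$.

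The main step is to show that any two bursts are nearly nested.

**Lemma 3.** *Let the seeds be $h$-regular, for any $h$. Suppose $|A'_t|\le|A_s|=n\le\phi N$ and $\ell=\log_\lambda(n/h)\ge1$. Put $\delta=1-\|A'_t\|/\|A_s\|$. Then*

$$|A'_t\setminus A_s|\le\frac{Cn}{\ell}\,e^{-c\delta\ell}.$$

*Proof.* We may assume that $\ell$ is large, so that $h/N$ is small. Put $L=\lfloor\ell\rfloor$ and $\theta=\lambda^{-1/2}$. For $r\le L$ set

$$X_r=A_{s-L+r},\quad X'_r=A'_{t-L+r},\quad U_r=X_r\cup X'_r,\quad w_r=\lambda^{r-L}\|A_s\|\asymp h\lambda^r.$$

*Sizes.* By (7), $\sqrt{\|X_r\|}=\theta\sqrt{\|X_{r+1}\|}+O(\sqrt h)$, and likewise for $X'_r$. Iterating backwards from $L$ gives

$$\|X_r\|/w_r=1+O(\theta^r),\qquad \|X'_r\|/w_r=1-\delta+O(\theta^r)\qquad(0\le r\le L). \tag{9}$$

At $r=\lfloor L/2\rfloor$ both sets have small density, so $\|U_r\|\le3w_r$. Since $U_{r+1}\subset S\cup S'\cup F(U_r)$, equation (7) shows that $\|U_r\|/w_r$ then increases by at most $O(\theta^r)$ per step as long as it is below $4$. It therefore stays below $4$. Thus $|U_r|\le\phi'N$ for all $r\le L$.

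*Contraction.* Define the bounded nonnegative numbers

$$y_r=\frac{\|U_r\|-\|X_r\|}{w_r},\qquad y'_r=\frac{\|U_r\|-\|X'_r\|}{w_r},\qquad z_r=\frac{\|U_r\|-\|X_{r-1}\cup X'_r\|}{w_r}.$$

By (9), $y'_r=y_r+\delta+O(\theta^r)$. Apply (8) to $P=X_r$ and $Q=X_{r-1}\cup X'_r$. As $U_{r+1}\subset S\cup S'\cup F(P)\cup F(Q)$, we get

$$y_{r+1}\le y_r-c\,y_rz_r+O(\theta^r)\qquad(0\le r<L). \tag{10}$$

We choose $c$ so small that $cy_r\le1$. To bound $z_r$ from below, observe that

$$|X_r\setminus(X_{r-1}\cup X'_r)|\ge|X_r\setminus X'_r|-|X_{r-1}\setminus X'_{r-1}|.$$

For $1\le r\le L/2$ the densities are small, so $\min G'/\max G'\ge\theta$ on the relevant interval. Consequently

$$z_r/\theta\ \ge\ y'_r-\theta y'_{r-1}=(1-\theta)(y_r+\delta)-\theta(y_{r-1}-y_r)+O(\theta^r).$$

Insert this in (10). The difference $y_{r-1}-y_r$ appears with a coefficient in $[0,1]$. By (10) this difference is at least $-O(\theta^r)$, so we may raise its coefficient to $1$. Using also $y_{r+1}\le y_r+O(\theta^r)$, we obtain, with a new constant $c$,

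$$y_{r+1}\bigl(1+c(y_{r+1}+\delta)\bigr)\le y_{r-1}+C\theta^r\qquad(1\le r\le L/2). \tag{11}$$

*Decay.* For a large constant $M$ and all $r\ge2$,

$$\frac M{r+1}+\frac{cM^2}{(r+1)^2}\ge\frac M{r-1}+C\theta^r.$$

Induction in (11) gives $y_r\le M/r$ for $1\le r\le L/2$, and then (10) gives $y_r=O(1/r)$ for all $1\le r\le L$.

Finally, use $y_{r+1}\le(1+c\delta)^{-1}y_{r-1}+C\theta^r$ between $L/4$ and $L/2$, and (10) afterwards. This yields

$$y_L\le CL^{-1}e^{-c\delta L}+C\theta^{L/4}.$$

The last term is absorbed by decreasing $c$, since $\delta\le1$. As $|A'_t\setminus A_s|\asymp ny_L$, the lemma follows. ∎

*Proof of Theorem 1.* There are at most $(eN/a)^a=e^h$ seeds of size at most $a$, and $N/k_{\max}\le a\le h$. By Lemma 2 with $H=3h$, all pairs of such seeds are $h$-regular with the stated probability.

Consider all fired sets $A$, from all these seeds and at all times, with $\lambda h\le|A|\le\phi N$. Put $A$ in class $\lfloor\ell(|A|)^2\rfloor$. Choose one set $Y_i$ from each nonempty class $i$, and let $Y_i=\emptyset$ for empty classes. The sets $W_i=\bigcup_{j\le i}Y_j$ increase, so we can enumerate the neurons in such a way that each $W_i$ is an initial segment.

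Let $A$ be in class $i$, with $n=|A|$ and $\ell=\ell(n)$. Then $|Y_i|=n(1+O(1/\ell))$, so Lemma 3 gives $|A\triangle Y_i|=O(n/\ell)$. For a nonempty class $j<i$ we have $\ell-\ell(|Y_j|)\ge(i-j-1)/(2\ell)$. The pair $(A,Y_j)$ therefore has $\delta\ell\ge c\min(\ell,i-j-1)$, and

$$\sum_{j<i}|Y_j\setminus A|\le\frac{Cn}\ell\Bigl(\sum_{d\ge0}e^{-cd}+\ell^2e^{-c\ell}\Bigr)=O(n/\ell).$$

Hence $|A\triangle W_i|=O(n/\ell)$. Replacing $W_i$ by the initial segment of length $n$ at most doubles this distance. ∎

### B. The largest disagreement between two bursts

Define

$$\chi(x)=\frac{G(x)}{G'(x)},\qquad b(\gamma)=\frac{\gamma}{e^\gamma-1},\qquad b(0)=1.$$

In the exponential phase, where $x\to0$, we have $\chi(x)\sim x$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-e^{-h}$. For any two seeds of size at most $a$, and any times with $|A'_t|\le|A_s|=n$ and $h<n\le\phi N$,*

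$$|A'_t\setminus A_s|\le\bigl(b(\gamma)+o(1)\bigr)\Delta,\qquad\text{where}\quad \Delta=\frac{N\chi(n/N)}{(m-1)\ell(n)},\quad\gamma=\frac{|A_s|-|A'_t|}{\Delta}.$$

*The term $o(1)$ tends to zero as $\ell(n)\to\infty$, uniformly in $N$, $a$, $k_{\max}$, the seeds and the times.*

For the proof we turn (10) into an equality. This is possible because, by Lemma 3, very few neurons are two steps early in one burst relative to the other.

**Lemma 4.** *In the notation of the proof of Lemma 3, consider a sequence of instances with $L\to\infty$ and $(m-1)\delta L\to\gamma_0<\infty$. Allow constants to depend on $\gamma_0$. There are constants $\varepsilon>0$ and $r_0$ such that, for $r_0\le r<L$,*

$$y_{r+1}=y_r-g_ry_r(y_r+\delta)+O(e^{-\varepsilon r}),\qquad g_r=m-1+O\bigl(r^{-1}+\lambda^{-\eta(L-r)}\bigr). \tag{12}$$

*If moreover $r_0\le r_1=o(L)$ and $y_r\ge e^{-\varepsilon r/4}$ for $r_1\le r\le L$, then*

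$$\frac1{y_L}=(1+o(1))\frac{(m-1)L}{b(\gamma_0)}+\frac{e^{\gamma_0}+o(1)}{y_{r_1}}. \tag{13}$$

*Proof.* By (9), the ratio $\|X_{r-1}\|/\|X'_r\|$ is at most $(1+1/\lambda)/2$ for $r\ge r_0$ and large $L$. Apply Lemma 3 to this pair, whose parameter $\ell$ is $r+O(1)$. We get

$$|X_{r-1}\setminus X'_r|=O(w_re^{-\varepsilon r}),$$

where we take $\varepsilon$ so small that $e^{-\varepsilon}\ge\theta$.

Thus $Q=X_{r-1}\cup X'_r$ exceeds $X'_r$ by $O(w_re^{-\varepsilon r})$ elements. By (7), the same is true of $F(Q)$ and $F(X'_r)$. Therefore

$$z_r=y_r+\delta+O(e^{-\varepsilon r}),\qquad \|U_{r+1}\|=\|F(X_r)\cup F(Q)\|+O(w_re^{-\varepsilon r}).$$

In (8) we now have $\alpha+\beta=O(1/r)$, $x=O(\lambda^{r-L})$ and $\|U_r\|/w_r=1+O(1/r)$. This proves (12).

If $y_r\ge e^{-\varepsilon r/4}$, the additive error in (12) is $O(y_r^2e^{-\varepsilon r/2})$ and can be absorbed into $g_r$. Since $y_r+\delta=O(1/r)$, taking reciprocals gives

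$$\frac1{y_{r+1}}=\frac{1+\delta\hat g_r}{y_r}+\hat g_r,$$

where $\hat g_r$ obeys the same estimate as $g_r$. The solution is

$$\frac1{y_L}=\frac{\Pi}{y_{r_1}}+\frac{\Pi-1}{\delta},\qquad \Pi=\prod_{r=r_1}^{L-1}(1+\delta\hat g_r),$$

with the last term read as $\sum\hat g_r$ if $\delta=0$. The $\hat g_r$ are bounded and sum to $(1+o(1))(m-1)L$. Hence $\log\Pi=(1+o(1))(m-1)\delta L$, and (13) follows. ∎

*Proof of Theorem 2.* As before, all pairs of seeds are $h$-regular. It suffices to treat sequences of instances with $L\to\infty$ along which $(m-1)\delta L$ has a limit $\gamma_0\in[0,\infty]$. If $\gamma_0=\infty$, Lemma 3 gives $|A'_t\setminus A_s|=o(\Delta)$.

Otherwise $\delta$ and $y_L$ tend to $0$. The uniform continuity of $G'$ gives

$$|A'_t\setminus A_s|=(1+o(1))\,y_LN\chi(n/N),\qquad |A_s|-|A'_t|=(1+o(1))\,\delta N\chi(n/N). \tag{14}$$

In particular $\gamma\to\gamma_0$. If $y_L<L^{-2}$ there is nothing more to prove. If $y_L\ge L^{-2}$, then (10) gives $y_r\ge L^{-2}/2\ge e^{-\varepsilon r/4}$ for $\sqrt L\le r\le L$. Apply (13) with $r_1=\lceil\sqrt L\rceil$ and drop its last term, which is positive. ∎

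### C. Seeds chosen without looking at the wiring attain the bound

In this subsection $N\to\infty$, and the seeds $S,S'$ are fixed before the graph is drawn. Put

$$H=\log(2eN)+N/k_{\max}.$$

We work on the event that Lemma 2 holds for $\mathcal S=\{S,S'\}$ with each of $V=[N]$, $[N]\setminus S$, $[N]\setminus S'$ and $[N]\setminus(S\cup S')$. This event has probability $1-O(1/N)$.

**Lemma 5.** *Let $|S|=fN$ with $f\to0$ and $H=o(|S|)$, and fix $M$. Uniformly over $t\ge0$ with $f\lambda^t\le M$, and with constants depending on $M$,*

$$\|A_t\|=|S|\,\frac{\lambda^{t+1}-1}{\lambda-1}\Bigl(1+O\bigl(f^\eta+\sqrt{H/|S|}\bigr)\Bigr).$$

*Proof.* We use induction on $t$, assuming $\|A_r\|\le2|S|\lambda^{r+1}/(\lambda-1)$ for $r<t$. This keeps the densities in a compact subset of $[0,\Phi_\infty)$. By (5) with $V=[N]\setminus S$,

$$|A_{r+1}|=|S|+(N-|S|)\Psi(|A_r|/N)+O\bigl(\sqrt{H|S|\lambda^r}\bigr).$$

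Applying $G$ gives

$$\|A_{r+1}\|=\lambda\|A_r\|+|S|\bigl(1+O((f\lambda^r)^\eta)\bigr)+O\bigl(\sqrt{H|S|\lambda^r}\bigr).$$

Divide by $\lambda^{r+1}$ and sum, starting from $\|A_0\|=|S|(1+O(f^\eta))$. The errors form convergent geometric series, since $\eta<1$. This gives the claim and closes the induction. ∎

**Theorem 3.** *Assume (1). Let $N,t\to\infty$, and let the seeds be fixed in advance, with $|S|=fN$ and*

$$f\lambda^t=O(1),\qquad Ht^2=o(|S|),\qquad |S\cap S'|\le\tfrac12|S|,\qquad (m-1)\,t\Bigl(1-\frac{|S'|}{|S|}\Bigr)\to\gamma\in\mathbb R.$$

*Then, with probability $1-O(1/N)$,*

$$|A'_t\setminus A_t|=\bigl(b(\gamma)+o(1)\bigr)\frac{N\chi(|A_t|/N)}{(m-1)t}.$$

*In particular, if $|S|=|S'|$ and $f\lambda^t\to0$, then*

$$\frac{|A'_t\setminus A_t|}{|A'_t|}=\frac{1+o(1)}{(m-1)t}. \tag{15}$$

For $k_{\max}=N$, the condition $Ht^2=o(|S|)$ holds once $|S|\ge\log^4N$. When $t\gg\log\log(1/f)$, the parameter $\ell(n)$ of Theorem 2 is $(1+o(1))t$. So Theorem 2 is sharp for every fixed $\gamma\ge0$, and the order $n/\ell(n)$ in Theorem 1 cannot be improved.

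*Proof.* Lemma 5 bounds the densities by some $\phi<\Phi_\infty$. As $f^\eta=o(1/t)$, it also shows that $\delta=1-\|A'_t\|/\|A_t\|$ satisfies $(m-1)t\delta\to\gamma$.

The statement is unchanged when the seeds are exchanged. This follows from $b(-\gamma)=b(\gamma)+\gamma$ and the second relation in (14). We may therefore assume $|A'_t|\le|A_t|$.

The pair is $h$-regular with $h=\max(|S|,|S'|)$. With this choice $L=t+O(1)$, and $X_r=A_{r+d}$, $X'_r=A'_{r+d}$ for a bounded $d$. By (13) and (14), it remains to show that $y_r\ge e^{-\varepsilon r/4}$ for all $r$ from some fixed $r_1$ up to $L$.

*Fixed times.* Fix $j$, and let $P=A'_j$ and $Q=A'_{j-1}\cup A_j$. Put

$$Z_j=|P\setminus Q|,\qquad \zeta_j=\liminf_{N\to\infty}\frac{Z_j}{|S|\lambda^j}.$$

Then $\zeta_0\ge1/2$, $Z_j=Nx\alpha$ and $Nx\asymp|S|\lambda^j$. Every neuron of $F(P)\setminus F(Q)$ outside the seeds is counted by $Z_{j+1}$. Subtracting (5) from (6), with $V=[N]\setminus(S\cup S')$, gives

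$$Z_{j+1}\ge Nq-o(|S|),\qquad q=\Psi(x)-R-\Psi((1-\alpha)x).$$

Here $q$ is the probability that the test neuron reaches its quorum in $P$ but not in $Q$. We bound it in two ways.

First, $q\ge\pi_m(x)\alpha^m$, so $\zeta_{j+1}\ge c\zeta_j^m$. Thus every $\zeta_j$ is positive.

Second, (3) and (4) give $q\ge x\alpha(\lambda-C\beta-o(1))$. Since $|A_j|\sim|A'_j|$, Lemma 3 gives $\beta\le C/j+o(1)$. So $\zeta_{j+1}\ge(1-C/j)\zeta_j$ for large $j$.

Together these imply $\zeta_j\ge cj^{-\kappa}$ for some $\kappa$ and all $j\ge1$. Since $|X'_r\setminus X_r|\ge Z_{r+d}$, there is $c_0>0$ such that $\liminf_Ny_r\ge c_0r^{-\kappa}$ for every large fixed $r$.

*All later times.* By (12), $y_{r+1}\ge(1-C/r)y_r-Ce^{-\varepsilon r}$. Enlarging $\kappa$ if necessary, we get for large $r$

$$(r+1)^\kappa y_{r+1}\ge r^\kappa y_r-C(r+1)^\kappa e^{-\varepsilon r}.$$

Fix $r_1$ so large that the subtracted terms with $r\ge r_1$ sum to at most $c_0/4$, and that $c_0r^{-\kappa}/4\ge e^{-\varepsilon r/4}$ for $r\ge r_1$. For large $N$ we have $r_1^\kappa y_{r_1}\ge c_0/2$. Hence $y_r\ge c_0r^{-\kappa}/4$ for $r_1\le r\le L$, as required. ∎

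**Corollary.** *Assume (1) and $\Phi_\infty=1$. Let two seeds be fixed in advance, both of size $fN$, with $f\to0$ and $H=o(fN)$. With probability $1-O(1/N)$, all but $o(N)$ neurons fire at exactly the same time step in the two bursts.*

*Proof.* Given $\epsilon>0$, put $t_\pm=\lfloor\log_\lambda(1/f)\rfloor\pm D$. By Lemma 5, a large fixed integer $D$ makes both bursts smaller than $\epsilon N$ at time $t_-$ and larger than $(1-\epsilon)N$ at time $t_+$. At each of the $2D+1$ times in between, their sizes agree up to $o(N)$, so Lemma 3 gives $|A_t\triangle A'_t|=o(N)$. At most $4\epsilon N+o(N)$ neurons are exceptional. ∎

### D. Summary of results

Under (1), and away from saturation, the wiring fixes the order of recruitment for all small seeds, up to a vanishing fraction of the neurons. The seed determines when the burst reaches a given point of this order. For bursts of matching size, the remaining disagreement decays like the inverse of the number of steps of growth, with constant $1/(m-1)$. In the range where Theorems 2 and 3 meet, seeds chosen with full knowledge of the wiring disagree asymptotically no more than seeds chosen in advance.

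## IV. Discussion

### A. Is the common order the order of in-degrees?

It is not. In the setting of Theorem 1, let $n=|A_t|$ satisfy $h\ll n\ll N$, and put $x=n/N$. Permuting columns preserves in-degrees, so the proof of Lemma 2 also applies to counts restricted to $K_v\le1/x$ or to $K_v>1/x$. Up to $o(n)$, the number of neurons of the first kind inside $A_{t+1}$, and the number of the second kind outside it, are

$$N\sum_{k\le1/x}p_k\,\mathbb P(\mathrm{Bin}(k,x)\ge m)\qquad\text{and}\qquad N\sum_{k>1/x}p_k\,\mathbb P(\mathrm{Bin}(k,x)<m).$$

The terms with $1/2\le kx\le2$ show that both are at least $cn$. An initial segment of the ranking by decreasing in-degree contains either no neuron of the first kind or all neurons of the second. It therefore differs from $A_{t+1}$ by at least $cn$ neurons, whereas the order of Theorem 1 is wrong for only $o(n)$. The spread of firing times within an in-degree class is itself reproducible from burst to burst.

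### B. Can the quorum be read from the dynamics?

In [6] a change of connectivity is traded for a threshold that depends on the activity, with the same growth curve. A similar trade is possible between two constant quorums. Given $m$ and $(p_k)$, define $\tilde p_k$ for $k\ge m+1$ by

$$(m+1)\binom k{m+1}\tilde p_k=\sum_{j<k}m\binom jm p_j.$$

Start from $\Psi'(x)=x^{m-1}\sum_jm\binom jmp_j(1-x)^{j-m}$ and multiply by $1=x\sum_{i\ge0}(1-x)^i$. The result is the same expression with $m+1$ and $(\tilde p_k)$ in place of $m$ and $(p_k)$. Integration gives $\sum_{k>m}\tilde p_k=\Psi(1)\le1$, and we put any remaining mass at $k=0$. Moreover $\tilde p_k=\lambda mk^{-2}+O(k^{-2-\eta})$, so (1) holds for the new model.

The two models have exactly the same function $\Psi$, hence the same mean-field growth from every initial fraction. Their disagreements (15) nevertheless differ by the factor $(m-1)/m$. Comparing two bursts thus separates models that the mean-field curve cannot. We have not analysed thresholds that depend on the activity.

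### C. Real cultures and other tails

The fit in [6] has $m=15$ and $B=15.65$, so $\lambda\approx1.12$. (The step-function approximation used there has $B/m$ in place of $B/(m-1)$.) Its cutoff $k_{\max}\approx m/f$ is allowed in Theorems 1 and 2, while Theorem 3 needs a larger one. Our error terms are asymptotic and not uniform as $\lambda\downarrow1$, so we claim no numerical accuracy at the fitted value $f=0.0033$. The model also ignores space and noise.

With these reservations, the slow decay in (15) suggests how the observations of [3] and [4] can coexist. Most of the order is common to all stimuli, while a small fraction of a large population still depends on the stimulus. Whether a common order exists in spatial networks, and how fast the seed is forgotten for tails heavier than $k^{-2}$, are not settled here.
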